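\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm}

\newtheorem{Fact}{Fact}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inte}{\operatorname{int}}

\title{The Purity Limit of Blind Hyperspectral Unmixing\\
by Simplex Volume Minimization: The Finite-Pixel Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum volume enclosing simplex (MVES) can identify $N$ endmembers from
heavily mixed pixels. Its limit is known to be the purity level
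$1/\sqrt{N-1}$, provided that the number of pixels is unrestricted.
This paper determines the limit for a scene with $L$ pixels.
For every $N\geq3$ and every purity level, we find the least number of pixels
that permits exact identification, up to a factor that is doubly logarithmic
in that number. As $N$ and $L/N$ grow, the smallest identifiable purity
$\rho^\star$ obeys
\[
(\rho^\star)^2=\frac1{N-1}+
\frac{1+o(1)}{N(N-1)\,[(L/N)^{2/(N-2)}-1]}.
\]
We also prove that no other function of the enclosing simplex, used in place
of the volume, can improve this limit, and that the limit is attained by
sufficiently scattered abundances.
\end{abstract}

\section{Introduction}

Blind hyperspectral unmixing (HU) seeks the spectra of the materials in a
scene, called endmembers, from pixels that are unknown mixtures of them.
Craig's criterion~\cite{Craig} estimates the endmembers by the vertices of the
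minimum volume enclosing simplex (MVES) of the pixels.
Lin, Ma, Li, Chi and Ambikapathi~\cite{Lin} asked how heavy a mixing this
criterion can tolerate. Measuring the purity of a pixel by the Euclidean norm
of its abundance vector, they found the threshold $1/\sqrt{N-1}$ for $N$
endmembers. MVES fails if no pixel is purer than that, and it succeeds if the
convex hull of the data contains every mixture up to a slightly higher purity.
The latter requirement is a form of the sufficiently scattered
condition~\cite{Huang,Fu}. It has since been used to justify other
criteria~\cite{MVIE,Dual} and to prove robustness to noise~\cite{BGS}.

The number of pixels $L$ does not appear in this threshold. Lin {\it et al.}\
remarked that larger $N$ should call for more pixels, and they gave
identifiable configurations of $N(N-1)$ pixels. Those pixels have purity above
$1/\sqrt2$, however, which is far from the threshold when $N$ is large.
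The other necessary conditions known to us concern pixels on the facets of the
simplex~\cite{Klee,Huang,GL}, while sample complexity studies such
as~\cite{Najafi,LGZ} treat approximate recovery under a sampling model.
None of these results tells how heavily mixed a scene {\em of a given size} can
be, or whether a criterion other than volume would tolerate more.

This paper answers both questions. We attach to each purity level $r$ the
measure $p$ of a spherical cap, and we prove that about $N/p$ pixels are
necessary and, if well placed, sufficient. The necessary number applies to
every criterion that ranks the enclosing simplices. For example, the purity
$(1+\epsilon)/\sqrt N$ can be reached with a number of pixels linear in $N$,
whereas the purity $1/\sqrt{N-2}$ takes about $2^{N/2}$ pixels.

The closest mathematical work is on approximating a ball by polytopes with few
vertices~\cite{BF}, or equivalently on covering a sphere by
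caps~\cite{CFR,BW,JM}. In particular, the factor in our upper bound is the one
that B\"or\"oczky and Wintsche~\cite{BW} obtained for coverings, and Jones and
McPartlon~\cite{JM} used discrepancy methods to find a direction that a sparse
family of caps leaves uncovered. Covering results settle neither side of the
present problem. An uncovered direction shows only that a sufficient condition
fails; to defeat MVES one must construct a whole simplex of smaller volume.
Conversely, a polytope obtained from a covering generally has vertices with
negative abundances. We overcome the first difficulty by a random walk on
matrices along which the determinant increases, and the second by an analysis
of clipping.

Section~\ref{sec:prob} formulates the problem, Section~\ref{sec:main} states
the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:con}
concludes. Three lemmas are proved in the Appendix.

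{\em Notations:} \ We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$
for the Frobenius norm, $\bm e_i$ for the standard basis vectors, $\bm 1$ for
the all-one vector, and $(\cdot)_+$ for the elementwise positive part.
${\rm SO}(d)$ and ${\rm SL}(d)$ are the groups of real $d\times d$ rotation
matrices and matrices of determinant one. Logarithms are natural. The letters
$c,C$ stand for positive absolute constants that may change from line to line,
and $a\asymp b$ means $cb\leq a\leq Cb$.

\section{Problem Statement}\label{sec:prob}

\subsection{Blind HU Problem Setup}

We use the noiseless model of~\cite{Lin},
\[
\bm x_n=\bm A\bm s_n,\qquad n=1,\ldots,L.
\]
The endmember matrix $\bm A=[\,\bm a_1,\ldots,\bm a_N\,]\in\Rbb^{M\times N}$
has rank $N$, and $N\geq3$ is known. The abundance set
$\Sset=\{\bm s_1,\ldots,\bm s_L\}$ lies in the unit simplex
$\T_e=\conv\{\bm e_1,\ldots,\bm e_N\}$ and spans $\Rbb^N$; hence $L\geq N$.
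The goal is to recover $\T_a=\conv\{\bm a_1,\ldots,\bm a_N\}$.
Throughout, we put
\[
d=N-1,
\]
and all simplices are $d$-dimensional.

\subsection{MVES and Other Enclosing Simplex Criteria}

\begin{Def}
A {\em criterion} is any real-valued function $J$ on the simplices in $\Rbb^M$.
It {\em identifies} $\Sset$ if, for every $\bm A$ of rank $N$, the simplex
$\T_a$ is the only minimizer of $J$ among the simplices that contain
$\bm A\Sset$.
\end{Def}
MVES is the criterion $J=\vol$. Other examples are the sum of squared edge
lengths and the negative logarithm of a prior density on the endmembers.
We assume no continuity or invariance of $J$, and $J$ may be tailored to
$\Sset$.

Let $\mathcal R(r)=\{\bm s\in\T_e\mid\|\bm s\|\leq r\}$. The best and uniform
pixel purity levels of~\cite{Lin} are
\[
\rho=\max_n\|\bm s_n\|,\qquad
\gamma=\sup\{r\leq1\mid\mathcal R(r)\subseteq\conv\Sset\}.
\]
\begin{Fact}[{\cite[Proposition 1, Theorems 1 and 2]{Lin}}]\label{fact:lin}
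MVES identifies $\Sset$ if $\gamma>1/\sqrt{N-1}$, and only if
$\rho>1/\sqrt{N-1}$.
\end{Fact}
Our question is: {\em How small can $\rho$ be for an identifiable set of $L$
pixels?}

\section{Main Results}\label{sec:main}

We first define the pixel counts to be studied. We then state the results and
discuss their meaning.

\subsection{Pixel Count Measures}

Fix $r\in(1/\sqrt{N-1},1]$. Among the abundance sets with $\rho\leq r$, let
\begin{itemize}
\item $L_\gamma(N,r)$ be the least size of a set with $\gamma>1/\sqrt{N-1}$;
\item $L_{\sf MVES}(N,r)$ be the least size of a set that MVES identifies;
\item $L_{\sf any}(N,r)$ be the least size of a set that some criterion
identifies.
\end{itemize}
These numbers are non-increasing in $r$, and Fact~\ref{fact:lin} gives
$L_{\sf any}\leq L_{\sf MVES}\leq L_\gamma$. We will use three parameters
derived from $r$:
\begin{equation}\label{eq:par}
R^2=d\,(Nr^2-1),\qquad
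\kappa=\frac{d}{R^2}=\frac1{Nr^2-1},\qquad
\sigma^2=\frac{R^2-1}{d}=N\Big(r^2-\frac1{N-1}\Big).
\end{equation}
Here $R>1$ is the distance from the center of $\T_e$ to a pixel of purity $r$,
in units of the inradius of $\T_e$. The parameter $\kappa<d$ grows as the
mixing gets heavier, and $\sigma$ measures the margin above the threshold of
Fact~\ref{fact:lin}. Finally, let $\xi$ be a coordinate of a uniformly random
unit vector in $\Rbb^d$, and define the cap measure
\[
p=p(r)=\Pb(\xi\geq1/R).
\]
Lemma~\ref{lem:cap} below shows that
\begin{equation}\label{eq:p}
p\asymp\frac{(1-1/R^2)^{(N-2)/2}}{\sqrt{1+\kappa}}.
\end{equation}

\subsection{Provable Limits of Identifiability}

Our main theorem determines all three pixel counts at once.
\begin{Theorem}\label{thm:main}
For every $N\geq3$ and every $r\in(1/\sqrt{N-1},1]$,
\[
\frac1{1200}\cdot\frac Np\;\leq\;L_{\sf any}(N,r)\;\leq\;L_{\sf MVES}(N,r)
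\;\leq\;L_\gamma(N,r)\;\leq\;C\log(2+\kappa)\cdot\frac Np .
\]
\end{Theorem}
By \eqref{eq:p}, the factor $\log(2+\kappa)$ is at most $C\log\log(8/p)$. It is
also at most $\log(N+1)$. This gap is small enough that the purity limit can be
found with its leading constant. Let
\[
\rho^\star(N,L)=\inf\{r\mid L_{\sf MVES}(N,r)\leq L\}.
\]
\begin{Corollary}\label{cor:law}
As $N\to\infty$ and $L/N\to\infty$, at any relative speed,
\[
\rho^\star(N,L)^2=\frac1{N-1}+
\frac{1+o(1)}{N(N-1)\,[(L/N)^{2/(N-2)}-1]}.
\]
The same formula holds if $\rho^\star$ is defined through $L_{\sf any}$ or
$L_\gamma$. If also $\log L=o(N)$, then
\[
N\rho^\star(N,L)^2-1=\frac{1+o(1)}{2\log(L/N)}.
\]
\end{Corollary}

The next result describes how MVES fails below the limit.
\begin{Theorem}\label{thm:vol}
Let $\Sset$ have $L$ pixels and best purity level $\rho\leq r$. If
$L\,p(r)\leq(N-1)(N-2)/(22N)$, then $\bm A\Sset$ lies in a simplex $\T'$ with
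\[
\frac{\vol(\T')}{\vol(\T_a)}<
\left(\frac{N\rho^2-1}{Nr^2-1}\right)^{(N-1)/2}.
\]
\end{Theorem}
Thus, when $N\rho^2-1$ falls short of the limit by a constant factor, the MVES
occupies an exponentially small fraction of the true volume.

On the positive side, the pixels need not be carefully designed. Draw $\bm s$
uniformly from the sphere $\{\bm s\mid\bm 1^T\bm s=1,\ \|\bm s\|=r\}$, and put
\begin{equation}\label{eq:clip}
\hat{\bm s}=\bm s_+/(\bm 1^T\bm s_+).
\end{equation}
Since $\|\bm s_+\|\leq r$ and $\bm 1^T\bm s_+\geq1$, we have
$\hat{\bm s}\in\mathcal R(r)$.
\begin{Theorem}\label{thm:rand}
There is an absolute constant $\sigma_0>0$ such that the following holds for
$\sigma\leq\sigma_0$ and $0<\delta<1$. If
\[
L\geq\frac Cp\Big(N\log\frac1\sigma+\log\frac1\delta\Big),
\]
then $L$ independent copies of $\hat{\bm s}$ satisfy $\gamma>1/\sqrt{N-1}$ with
probability at least $1-\delta$.
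\end{Theorem}

\subsection{Further Discussion}

Three special cases of Theorem~\ref{thm:main} show the cost of approaching
$1/\sqrt{N-1}$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Purity & Regime & Least number of pixels\\
\hline
$r^2=(1+\epsilon)/N$ & $\epsilon$ fixed, $N$ large &
$N\exp\big(\frac1{2\epsilon}+O(\log(2+\frac1\epsilon))\big)$\\
$r^2=1/(N-m)$ & $m\geq2$ fixed, $N$ large &
$\big(\frac m{m-1}\big)^{N/2}N^{O(1)}$\\
$r^2=1/(N-1)+\epsilon$ & $N$ fixed, $\epsilon\to0$ &
of order $\epsilon^{-(N-2)/2}$\\
\hline
\end{tabular}
\end{center}
For small $N$ the threshold is cheap to approach, which agrees with the
experiments of~\cite{Lin}, where $N\leq6$. For large $N$ the cost is
exponential. Theorem~\ref{thm:main} also shows that the sufficiently scattered
condition is nearly optimal in the trade-off between purity and pixel count,
although it need not hold for an individual identifiable set.

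Some estimators do not minimize a function of the simplex alone. A simple
argument gives a bound for them too, at the loss of a factor of order $N^2$.
\begin{Prop}\label{prop:est}
Let $\Sset\subseteq\mathcal R(r)$ have $L<1/(2Np)$ pixels. Then there are
endmember matrices $\bm A',\bm A''$ with different simplices, and sets
$\Sset',\Sset''\subseteq\mathcal R(r)$ of at most $2L$ pixels, both containing
$\Sset$, such that $\bm A'\Sset'=\bm A''\Sset''$.
\end{Prop}
In other words, the presence of the pixels $\Sset$ in a scene cannot guarantee
recovery by any method. The exponential cost in the second row of the table is
therefore intrinsic.

Two questions remain. We do not know whether Proposition~\ref{prop:est} holds
up to $L=cN/p$. We also do not know whether the factor $\log(2+\kappa)$ is
needed. Removing it from the bound on $L_\gamma$ would yield coverings of
spheres by equal caps with density linear in the dimension, improving
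on~\cite{BW}.

\section{Proof of The Main Results}\label{sec:proof}

\subsection{Coordinates and Three Lemmas}

Choose unit vectors $\bm v_1,\ldots,\bm v_N\in\Rbb^d$ with
$\bm v_i^T\bm v_j=-1/d$ for $i\neq j$. They satisfy
\begin{equation}\label{eq:frame}
\sum_i\bm v_i=\bm 0,\qquad\sum_i\bm v_i\bm v_i^T=\frac Nd\bm I.
\end{equation}
The map $\bm s(\bm y)=\frac1N(1-\bm v_i^T\bm y)_{i=1}^N$ is an affine bijection
from $\Rbb^d$ onto $\{\bm s\mid\bm 1^T\bm s=1\}$. It sends
\[
\T=\{\bm y\mid\bm v_i^T\bm y\leq1,\ i=1,\ldots,N\}
\]
onto $\T_e$, and $\|\bm s(\bm y)\|^2=1/N+\|\bm y\|^2/(Nd)$. So purity $r$
corresponds to $\|\bm y\|=R$, and purity $1/\sqrt{N-1}$ to $\|\bm y\|=1$.
Let $\Y=\{\bm y_1,\ldots,\bm y_L\}$ be the preimage of $\Sset$.

Fix one endmember matrix $\bm A$, and identify $\Rbb^d$ with the affine hull of
its columns through $\bm y\mapsto\bm A\bm s(\bm y)$. This preserves ratios of
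volumes. For every $\bm Q\in{\rm SL}(d)$ there is a matrix $\bm A_Q$ of rank
$N$ with $\bm A_Q\bm s(\bm y)=\bm A\bm s(\bm Q\bm y)$ for all $\bm y$. The
scene with endmembers $\bm A_Q$ and abundances $\Sset$ has data $\bm Q\Y$ and
true simplex $\bm Q\T$.

Let $f$ be the density of $\xi$, and put
\[
\lambda=\frac{f(1/R)}{Rp}.
\]
The first lemma collects elementary estimates for caps.
\begin{Lemma}\label{lem:cap}
Let $d\geq2$ and $R>1$.
\begin{itemize}
\item[(a)] Eq.~\eqref{eq:p} holds.
\item[(b)] Put $a=R\xi$. Conditionally on $a\geq1$, with probability at least
$1/15$,
\begin{equation}\label{eq:band}
\sigma^2\leq a^2-1\leq8\sigma^2\quad\text{and}\quad
R^2-a^2\geq e^{-4}d\sigma^2 .
\end{equation}
\item[(c)] If $d\geq3$, then $\Pb(\xi\geq t)\leq p\,(Rt)^{-\lambda}$ for all
$t>0$, and $2\lambda\log R\leq d-1$. If moreover $p\leq1/15$, then
$\lambda\geq2$.
\end{itemize}
\end{Lemma}

The second lemma is the core of the lower bounds. When $Lp$ is small, it gives
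a linear map that increases volume and yet sends all the pixels into $\T$.
\begin{Lemma}\label{lem:walk}
Let $d\geq3$, $\lambda\geq2$ and $\tau,\delta>0$. Let
$\bm y_1,\ldots,\bm y_L\in\Rbb^d$ be any points of norm at most $R$. Let
$\bm O$ be uniform on ${\rm SO}(d)$, and let $\mathcal F$ be a subspace of
fixed dimension $j\in\{0,1\}$ that depends measurably on $\bm O$. Then there is
a random matrix $\bm X$ such that $\det\bm X>0$, $\bm X\bm y_n\in\T$ for all
$n$, $\bm X\bm O^{-1}\mathcal F=\mathcal F$, and
\begin{equation}\label{eq:walk}
\Ex\,(\tau d-\lambda\log\det\bm X)_+\leq
\frac{8e^\tau NLp}{d-1}+j\,(d-1+2\tau)+\delta .
\end{equation}
\end{Lemma}

The third lemma is the core of the upper bounds. It says that clipping costs
only a constant factor in every direction, however close that direction is to
a facet normal. Define $\hat{\bm y}\in\T$ by letting $\bm s(\hat{\bm y})$ be
the result of applying \eqref{eq:clip} to $\bm s(\bm y)$.
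\begin{Lemma}\label{lem:clip}
There is an absolute constant $\sigma_0\in(0,1/8]$ with the following property.
Let $\sigma\leq\sigma_0$, and let $\bm y$ be uniform on the sphere of radius
$R$. Then every unit vector $\bm u\notin\{\bm v_1,\ldots,\bm v_N\}$ satisfies
\[
\Pb(\bm u^T\bm y\geq1,\ \bm u^T\hat{\bm y}>1)\geq p/240 .
\]
\end{Lemma}
The lemmas are proved in Appendices~\ref{app:cap}, \ref{app:walk} and
\ref{app:clip}.

\subsection{Proof of Proposition~\ref{prop:est}}\label{sec:est}

Let $\bm O$ be a uniform rotation. Each of the $2NL$ events
$\bm v_i^T\bm O^{\pm1}\bm y_n\geq1$ has probability at most $p$, and $\T$ has
finitely many symmetries. Since $2NLp<1$, some rotation satisfies
\begin{equation}\label{eq:rot}
\bm O\Y\subseteq\inte\T,\qquad\bm O^{-1}\Y\subseteq\inte\T,\qquad
\bm O\T\neq\T .
\end{equation}
Take $\bm A'=\bm A$, $\bm A''=\bm A_O$, $\Sset'=\bm s(\Y\cup\bm O\Y)$ and
$\Sset''=\bm s(\Y\cup\bm O^{-1}\Y)$. Both scenes have the data $\Y\cup\bm O\Y$.
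\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:vol}}

Put $\theta=[(N\rho^2-1)/(Nr^2-1)]^{1/2}$. The points of $\theta^{-1}\Y$ have
norm at most $R$. It suffices to find $\bm X$ with $\det\bm X>1$ that maps them
into $\T$, because $\T'=\theta\bm X^{-1}\T$ then contains $\Y$ and has volume
less than $\theta^d\vol(\T)$.

If $d=2$, the hypothesis gives $NLp<1$. By the union bound, some rotation maps
the points into $\inte\T$, and a slight dilation of it serves as $\bm X$.

If $d\geq3$, the hypothesis and $L\geq N$ give $p\leq1/22$, so $\lambda\geq2$
by Lemma~\ref{lem:cap}(c). Apply Lemma~\ref{lem:walk} with $j=0$ and $\tau=1$.
The right side of \eqref{eq:walk} is at most $(8e/22)d+\delta$, which is less
than $d$ for small $\delta$. Hence $\det\bm X>1$ with positive probability.
\hfill$\blacksquare$

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

We need the following result of San Martin and Tonelli.
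\begin{Fact}[\cite{SM,ST}]\label{fact:semi}
A subsemigroup of ${\rm SL}(d)$ that has nonempty interior and acts
transitively on the lines through the origin of $\Rbb^d$ equals ${\rm SL}(d)$.
\end{Fact}
Suppose that $J$ identifies $\Sset$, that $\rho\leq r$, and that $Lp<N/1200$.
We will construct a cycle of simplices along which $J$ strictly increases.

{\it Step 1:} \ Consider the open set
\[
\Gamma_0=\{\bm Y\in{\rm SL}(d)\mid\bm Y\Y\subseteq\inte\T,\ \bm Y\T\neq\T\},
\]
and let $\Gamma$ be the semigroup of all nonempty finite products of its
elements. We claim that $\bm I\notin\Gamma$. For $\bm Q\in{\rm SL}(d)$ and
$\bm Y\in\Gamma_0$, the simplex $\bm Q\bm Y^{-1}\T$ contains the data $\bm Q\Y$
and differs from the true simplex $\bm Q\T$. Thus
$J(\bm Q\T)<J(\bm Q\bm Y^{-1}\T)$. A relation $\bm Y_k\cdots\bm Y_1=\bm I$
would give
\[
J(\T)<J(\bm Y_1^{-1}\T)<\cdots<J(\bm Y_1^{-1}\cdots\bm Y_k^{-1}\T)=J(\T),
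\]
which is impossible.

{\it Step 2:} \ We dispose of two cases. If $N\leq14$, then $Lp<1/(2N)$, and
\eqref{eq:rot} gives a rotation with $\bm O,\bm O^{-1}\in\Gamma_0$. If
$\Y\subseteq\inte\T$, any small nontrivial rotation has the same property.
Both cases contradict Step 1. We may therefore assume that $d\geq14$ and that
$\Y$ meets the boundary of $\T$. The latter makes the condition $\bm Y\T\neq\T$
in the definition of $\Gamma_0$ automatic.

{\it Step 3:} \ We show that $\Gamma$ is transitive on lines. As $L\geq N$, we
have $p<1/1200$ and so $\lambda\geq2$. Apply Lemma~\ref{lem:walk} with $j=1$
and $\tau=4$. For $d\geq14$,
\[
\frac{8e^4NLp}{d-1}\leq437\cdot\frac{15}{13}\cdot\frac{15}{14}\cdot
\frac d{1200}<\frac d2,\qquad d+7\leq\frac{3d}2 .
\]
For small $\delta$ we obtain $\Ex(4d-\lambda\log\det\bm X)_+<2d$. By Markov's
inequality, $\det\bm X>1$ with probability greater than $1/2$. On that event,
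$\bm Y=(\det\bm X)^{-1/d}\bm X$ belongs to $\Gamma_0$.

Now fix two lines $\ell,\ell'$. With $\mathcal F=\bm O\ell$, the line
$\bm X\ell=\bm O\ell$ is uniformly distributed. So the open set of lines
$\{\bm Y\ell\mid\bm Y\in\Gamma_0\}$ has uniform measure greater than $1/2$.
With $\mathcal F=\ell'$, the line $\bm X^{-1}\ell'=\bm O^{-1}\ell'$ is
uniformly distributed. So $\{\bm Y^{-1}\ell'\mid\bm Y\in\Gamma_0\}$ also has
measure greater than $1/2$. The two sets intersect, and hence
$\bm Y_2\bm Y_1\ell=\ell'$ for some $\bm Y_1,\bm Y_2\in\Gamma_0$.

{\it Step 4:} \ The semigroup $\Gamma$ contains the nonempty open set
$\Gamma_0$. By Step 3 and Fact~\ref{fact:semi}, it equals ${\rm SL}(d)$. This
contradicts Step 1.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:rand} and the Upper Bound in
Theorem~\ref{thm:main}}

We use the $\epsilon$-net theorem for half-spaces, whose VC dimension is $d+1$,
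with $\epsilon=1/480$.
\begin{Fact}[\cite{HW,BEHW}]\label{fact:net}
There is an absolute constant $C_0$ such that, for any probability measure
$\nu$ on $\Rbb^d$ and any $m\geq C_0d$, a set of $m$ independent samples from
$\nu$ meets every open half-space of $\nu$-measure at least $1/480$, except
with probability at most $e^{-m/C_0}$.
\end{Fact}
In Steps 1--4 we assume $\sigma\leq\sigma_0$. Then
$\kappa=1/(1/d+\sigma^2)\geq1$. Note also that $1-1/R^2=\kappa\sigma^2$.

{\it Step 1:} \ We show that $\gamma>1/\sqrt{N-1}$ whenever a finite set
$\Y\subseteq\T$ satisfies
\begin{equation}\label{eq:supp}
\max_n\bm u^T\bm y_n>1\quad
\text{for all unit vectors }\bm u\notin\{\bm v_1,\ldots,\bm v_N\}.
\end{equation}
By continuity, the maximum is at least $1$ for every unit $\bm u$. So
$\conv\Y$ contains the unit ball; in particular, $\bm s(\Y)$ spans $\Rbb^N$.
Each facet hyperplane of $\conv\Y$ is either a facet hyperplane of $\T$ or at
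distance more than $1$ from the origin. As there are finitely many facets,
$\conv\Y$ contains $\{\bm y\in\T\mid\|\bm y\|\leq R_1\}$ for some $R_1>1$.
This proves the claim.

{\it Step 2:} \ We reduce \eqref{eq:supp} to finitely many conditions. Let
$\bm y$ be as in Lemma~\ref{lem:clip}, and let $\bm u,\bm w$ be unit vectors at
angle $\alpha$. The projection of $\bm y$ onto a plane containing them has a
uniform direction, independent of its length. That length is at least $1$ with
probability $(1-1/R^2)^{(d-2)/2}$. Therefore, by \eqref{eq:p},
\[
\Pb(\bm u^T\bm y\geq1>\bm w^T\bm y)\leq
\frac\alpha{2\pi}(1-1/R^2)^{(d-2)/2}\leq\frac{C\alpha p}{\sigma}.
\]
This is at most $p/480$ when $\alpha\leq c\sigma$. Take a net $\mathcal N$ of
the unit sphere with angular radius $c\sigma$ and with
$|\mathcal N|\leq(C/\sigma)^{d-1}$. Using \eqref{eq:p} again,
\begin{equation}\label{eq:netsize}
|\mathcal N|\leq(C\kappa)^d/p .
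\end{equation}
For $\bm w\in\mathcal N$, let $\nu_w$ be the law of $\hat{\bm y}$ given
$\bm w^T\bm y\geq1$. Say that a set {\em serves} $\bm w$ if it meets every open
half-space of $\nu_w$-measure at least $1/480$. If $\bm u$ is not a facet
normal of $\T$ and $\bm w$ is its nearest net point, Lemma~\ref{lem:clip} gives
\[
\nu_w\{\bm z\mid\bm u^T\bm z>1\}\geq\frac1{240}-\frac1{480}=\frac1{480}.
\]
So a set that serves every $\bm w\in\mathcal N$ satisfies \eqref{eq:supp}.

{\it Step 3:} \ Draw $L\geq2C_0d/p$ independent copies of $\bm y$ and clip
them. Fix $\bm w\in\mathcal N$. By the Chernoff bound, at least $Lp/2$ copies
satisfy $\bm w^T\bm y\geq1$, except with probability $e^{-Lp/8}$. Given which
copies do so, their clipped versions are independent with law $\nu_w$. By
Fact~\ref{fact:net},
\begin{equation}\label{eq:fail}
\Pb(\bm w\text{ is not served})\leq2e^{-cLp}.
\end{equation}
A union bound over the at most $(C/\sigma)^{d-1}$ net points proves
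Theorem~\ref{thm:rand}.

{\it Step 4:} \ For Theorem~\ref{thm:main} we draw fewer points and repair the
failures, as in Rogers' covering argument~\cite{Rogers}. Take
$L=\lceil Cd\log(2+\kappa)/p\rceil$ with $C$ large. By \eqref{eq:netsize} and
\eqref{eq:fail}, the expected number of unserved net points is at most $1/p$.
Fix a sample that leaves at most $1/p$ of them unserved. By
Fact~\ref{fact:net}, each can be served by adding $\lceil C_0d\rceil$ clipped
points. The resulting set has at most $CN\log(2+\kappa)/p$ pixels, all of purity
at most $r$, and it satisfies \eqref{eq:supp}.

{\it Step 5:} \ If $\sigma>\sigma_0$, let $r_0<r$ be the purity level with
margin $\sigma_0$. Its parameter $\kappa$ is at most $\sigma_0^{-2}$, and
\eqref{eq:p} gives
\[
p(r_0)\geq c\Big(1+\frac1{d\sigma_0^2}\Big)^{-(d-1)/2}
\geq c\,e^{-1/(2\sigma_0^2)} .
\]
Hence $L_\gamma(N,r)\leq L_\gamma(N,r_0)\leq CN$, which is within the claimed
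bound.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:law}}

Parametrize the purity by $\Lambda=-\frac{d-1}2\log(1-1/R^2)$. This is a
decreasing function of $r$ whose range contains $[1,\infty)$, and
\begin{equation}\label{eq:inv}
r^2-\frac1d=\frac1{Nd\,(e^{2\Lambda/(d-1)}-1)} .
\end{equation}
Since $\kappa\leq\min\{4\Lambda,d\}$, Theorem~\ref{thm:main} and \eqref{eq:p}
show that each of the three pixel counts $L_\bullet$ satisfies
\[
|\log(L_\bullet/N)-\Lambda|\leq C_1\log(2+\min\{4\Lambda,d\})
\]
for an absolute constant $C_1$. Put $\Lambda_0=\log(L/N)$ and
$E=2C_1\log(2+\min\{4\Lambda_0,d\})$. For large $\Lambda_0$, we have
$L_\bullet\leq L$ at $\Lambda=\Lambda_0-E$, and $L_\bullet>L$ at
$\Lambda=\Lambda_0+E$. By monotonicity, the value of $\Lambda$ at $\rho^\star$
is within $E=o(\min\{\Lambda_0,d\})$ of $\Lambda_0$. The derivative of
$\log(e^{2\Lambda/(d-1)}-1)$ lies between $0$ and $2/(d-1)+1/\Lambda$. So
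replacing $\Lambda$ by $\Lambda_0$ changes \eqref{eq:inv} by a factor $1+o(1)$,
which is the first formula. The second follows by expanding the exponential
when $\Lambda_0=o(d)$.
\hfill$\blacksquare$

\section{Conclusion}\label{sec:con}

We determined how heavily mixed a noiseless scene of $L$ pixels can be while
MVES still identifies its endmembers. The threshold $1/\sqrt{N-1}$
of~\cite{Lin} is the case $L=\infty$ of an explicit law in $N$ and $L$. The
same law governs the sufficiently scattered condition and the best of all
enclosing simplex criteria. In this sense, Craig's choice of volume is
asymptotically optimal for heavily mixed data.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:cap}}\label{app:cap}

Put $h=1/R$, and recall that $f(t)=c_d(1-t^2)^{(d-3)/2}$ with
$c_d\asymp\sqrt d$. The substitution
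\[
t(z)^2=h^2+(1-h^2)(1-e^{-2z/(d-1)}),\qquad z\geq0,
\]
gives
\begin{equation}\label{eq:sub}
p=\int_h^1f(t)\,dt=\frac{c_d(1-h^2)^{(d-1)/2}}{d-1}
\int_0^\infty\frac{e^{-z}}{t(z)}\,dz .
\end{equation}
The function $t(z)^2$ is positive, increasing and concave. Hence
$t(z)\geq\min\{1,\sqrt z\}\,t(1)$ for all $z$, and $t(z)\leq\sqrt2\,t(1)$ for
$z\leq2$. So the last integral is at most $(2+e^{-1})/t(1)$, and its part over
$[1,2]$ is at least $(e^{-1}-e^{-2})/(\sqrt2\,t(1))$. The second bound exceeds
$1/15$ times the first.

For $1\leq z\leq2$ we have $1/d\leq1-e^{-2z/(d-1)}\leq8/d$. Thus
$t(1)^2\asymp h^2+1/d=(1+\kappa)/d$, which proves (a). With $a=R\,t(z)$, we have
$a^2-1=d\sigma^2(1-e^{-2z/(d-1)})$ and $R^2-a^2=d\sigma^2e^{-2z/(d-1)}$. So
$z\in[1,2]$ implies \eqref{eq:band}, which proves (b).

For $d\geq3$ the density $f$ is log-concave, so the hazard rate
$H(t)=f(t)/\Pb(\xi\geq t)$ is non-decreasing. Then $tH(t)$ is non-decreasing on
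$(0,1)$, which says that $\log\Pb(\xi\geq t)$ is concave in $\log t$. Its slope
at $t=h$ is $-hH(h)=-\lambda$, and the first claim of (c) is the tangent line
bound. Since $t(z)\leq1$, Eq.~\eqref{eq:sub} gives $p\geq f(h)(1-h^2)/(d-1)$.
Therefore
\[
\lambda\leq\frac{d-1}{R-1/R}\leq\frac{d-1}{2\log R}.
\]
Finally, $-\log(2p)=\int_0^hH(t)\,dt\leq\lambda$, and $\log(15/2)>2$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

We shrink the points into the unit ball and then apply many small random
skew-symmetric steps. Each step enlarges volume to second order. A constraint
that becomes tight is frozen, as in the discrepancy walk of Lovett and
Meka~\cite{LM}. The comparison in Step 2 is a discrete analogue of Hajek's
comparison of diffusions~\cite{Hajek}.

{\it Step 1:} \ We define the walk. For $0<\epsilon<1$, put
\[
t_*=\log R+\tau/\lambda,\qquad t_k=\frac{k\epsilon^2}{2d},\qquad
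K=\lfloor2dt_*/\epsilon^2\rfloor .
\]
Below, the constants in $O(\cdot)$ may depend on all the fixed parameters, but
not on $\epsilon$, on $k\leq K$, or on the outcome. Give the space of
skew-symmetric $d\times d$ matrices the Frobenius norm. Let
$\bm G_0,\bm G_1,\ldots$ be uniform on its unit sphere, independent of one
another and of $\bm O$.

Start from $\bm X_0=\bm O/R$. Call the pair $(i,n)$ {\em active} at step $k$ if
$\bm v_i^T\bm X_k\bm y_n\geq1$. Let $\mathcal V_k$ be the space of
skew-symmetric $\bm B$ such that $\bm B\mathcal F=\{\bm 0\}$ and
$\bm v_i^T\bm B\bm X_k\bm y_n=0$ for all active pairs. Let $\bm B_k$ be the
orthogonal projection of $\bm G_k$ onto $\mathcal V_k$, and set
\[
\bm X_{k+1}=(\bm I+\epsilon\bm B_k)\bm X_k .
\]
For skew-symmetric $\bm B$,
\begin{equation}\label{eq:skew}
(\bm I+\epsilon\bm B)^T(\bm I+\epsilon\bm B)=\bm I+\epsilon^2\bm B^T\bm B,
\qquad\det(\bm I+\epsilon\bm B)>0 .
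\end{equation}
Hence $\|\bm X_k\bm y_n\|\leq(1+\epsilon^2)^{K/2}\leq D$, where $D=e^{dt_*}$.
Each number $\bm v_i^T\bm X_k\bm y_n$ starts at or below $1$, changes by at
most $\epsilon D$ per step, and stays constant once its pair is active. So
\[
\bm X=\bm X_K/(1+\epsilon D)
\]
maps every $\bm y_n$ into $\T$. It has positive determinant, and
$\bm X\bm O^{-1}$ acts on $\mathcal F$ as a positive scalar.

{\it Step 2:} \ We compare the walk with an unconstrained one. Fix $n$, and let
\[
\bm w_0=\bm X_0\bm y_n,\qquad\bm w_{k+1}=(\bm I+\epsilon\bm G_k)\bm w_k .
\]
For a convex function $\psi$ on $\Rbb^d$, the function
$(P\psi)(\bm w)=\Ex\,\psi(\bm w+\epsilon\bm G_0\bm w)$ is also convex. Given the
past, the law of $\bm G_k$ is invariant under reflection in $\mathcal V_k$. So
the conditional mean of $\bm G_k$, given the past and $\bm B_k$, is $\bm B_k$.
Jensen's inequality yields
$\Ex\,\psi(\bm X_{k+1}\bm y_n)\leq\Ex\,(P\psi)(\bm X_k\bm y_n)$. By iteration,
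\begin{equation}\label{eq:cx}
\Ex\,\psi(\bm X_k\bm y_n)\leq\Ex\,(P^k\psi)(\bm w_0)=\Ex\,\psi(\bm w_k).
\end{equation}

{\it Step 3:} \ We bound the probability that $(i,n)$ is active. We may assume
$\bm y_n\neq\bm 0$. The law of $\bm G_k$ is invariant under orthogonal
conjugation. This has two consequences. First, $\bm w_k$ is rotation invariant
in law, so $\bm v_i^T\bm w_k$ is distributed as $\|\bm w_k\|\xi$ with $\xi$
independent of $\bm w_k$. Second, the variables
$\eta_k=\|\bm G_k\bm w_k\|^2/\|\bm w_k\|^2\in[0,1]$ are independent and
identically distributed, with mean $1/d$. By \eqref{eq:skew},
\[
\|\bm w_k\|\leq\exp\Big(\frac{\epsilon^2}2\sum_{l<k}\eta_l\Big).
\]
The exponent is at most $dt_*$, and it has mean $t_k$ and variance
$O(\epsilon^2)$. Thus $\Ex(\|\bm w_k\|-e^{t_k})_+=O(\epsilon)$.

Let $\phi(z)=(1+\lambda(z-1))_+$. This function is convex, non-decreasing and
Lipschitz. It vanishes for $z\leq1-1/\lambda$, and it is at least $1$ for
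$z\geq1$. By \eqref{eq:cx} and Lemma~\ref{lem:cap}(c),
\begin{align}
\Pb\big((i,n)\text{ is active at step }k\big)
&\leq\Ex\,\phi(e^{t_k}\xi)+O(\epsilon)\nonumber\\
&=\lambda\int_{1-1/\lambda}^\infty\Pb(\xi\geq ze^{-t_k})\,dz+O(\epsilon)
\nonumber\\
&\leq p\,(e^{t_k}/R)^\lambda(1-1/\lambda)^{-\lambda}+O(\epsilon)\nonumber\\
&\leq4p\,(e^{t_k}/R)^\lambda+O(\epsilon),\label{eq:act}
\end{align}
where the last line uses $\lambda\geq2$.

{\it Step 4:} \ We estimate the determinant. By \eqref{eq:skew},
\[
\log\det(\bm I+\epsilon\bm B_k)\geq
\tfrac12\log(1+\epsilon^2\|\bm B_k\|_F^2)\geq
\tfrac12\epsilon^2(1-\|\bm G_k-\bm B_k\|_F^2)-\tfrac14\epsilon^4 .
\]
Summing over $k$, and using $\log\det\bm X_0=-d\log R$, we get
\begin{equation}\label{eq:det}
\log\det\bm X\geq\frac{\tau d}\lambda-\Delta-O(\epsilon),\qquad
\Delta=\frac{\epsilon^2}2\sum_{k<K}\|\bm G_k-\bm B_k\|_F^2\geq0 .
\end{equation}
Given the past, the mean of $\|\bm G_k-\bm B_k\|_F^2$ is the codimension of
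$\mathcal V_k$ divided by $d(d-1)/2$. That codimension is at most $j(d-1)$ plus
the number of active pairs. We insert \eqref{eq:act} and bound the left Riemann
sum of an increasing function by its integral:
\begin{align*}
\Ex\Delta&\leq\frac2{d-1}\int_0^{t_*}
\Big[4NLp\,(e^t/R)^\lambda+j(d-1)\Big]dt+O(\epsilon)\\
&\leq\frac{8e^\tau NLp}{\lambda(d-1)}+2jt_*+O(\epsilon).
\end{align*}
Lemma~\ref{lem:cap}(c) gives $2\lambda t_*\leq d-1+2\tau$, and \eqref{eq:det}
gives $(\tau d-\lambda\log\det\bm X)_+\leq\lambda\Delta+O(\epsilon)$. So
\eqref{eq:walk} holds once $\epsilon$ is small enough.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

We treat the facet nearest to $\bm u$ directly, and we show that the effects of
the other facets nearly cancel.

{\it Step 1:} \ Put $\alpha_i=\bm u^T\bm v_i$, and relabel so that $\alpha_1$ is
the largest. Then $0<\alpha_1<1$. Put $\theta=\sqrt{1-\alpha_1^2}>0$. For
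$i\geq2$,
\[
\alpha_i\leq\tfrac12\bm u^T(\bm v_1+\bm v_i)\leq1/\sqrt2 .
\]
Let $q_i=(1+d\alpha_i)/N$. By \eqref{eq:frame}, $\sum_iq_i=\sum_iq_i^2=1$ and
$\sum_iq_i\bm v_i=\bm u$. Since $\alpha_1\leq q_1\leq1$,
\begin{equation}\label{eq:q}
\sum_{i\geq2}q_i^2\leq\theta^2,\qquad0\leq\sum_{i\geq2}q_i\leq\theta^2 .
\end{equation}
Write $a=\bm u^T\bm y$ and $z_i=\bm v_i^T\bm y$. By \eqref{eq:clip}, the number
$1-\bm u^T\hat{\bm y}=\sum_iq_i(1-\bm v_i^T\hat{\bm y})$ is a positive multiple
of
\begin{equation}\label{eq:sign}
\sum_iq_i(1-z_i)_+=1-a+q_1(z_1-1)_++W,\qquad
W=\sum_{i\geq2}q_i(z_i-1)_+ .
\end{equation}
From now on we condition on a value $a\geq1$ that satisfies \eqref{eq:band}. By
Lemma~\ref{lem:cap}(b), it suffices to show that the sum in \eqref{eq:sign} is
negative with conditional probability at least $1/16$.

As $\sigma\leq1/8$, we have $1+\sigma^2/3\leq a\leq1.1$. Also
$\bm y=a\bm u+b\bm\omega$, where $e^{-4}d\sigma^2\leq b^2\leq d\sigma^2$ and
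$\bm\omega$ is uniform on the unit sphere of $\bm u^\perp$. A coordinate
$\zeta$ of $\bm\omega$ is symmetric, with $\Ex\zeta^2=1/(d-1)$,
$\Ex\zeta^4\leq3/(d-1)^2$ and $\Ex\zeta^6\leq15/(d-1)^3$. Each $z_i$ is
distributed as $a\alpha_i+\sqrt{1-\alpha_i^2}\,b\zeta$.

{\it Step 2:} \ We handle the nearest facet. The Paley--Zygmund inequality gives
$\Pb(\zeta^2\geq\frac14\Ex\zeta^2)\geq3/16$, so $\zeta\leq-1/(2\sqrt d)$ with
probability at least $3/32$. Hence $z_1\leq a-\theta\sigma/15$ with at least
that probability. On this event,
\begin{equation}\label{eq:near}
1-a+q_1(z_1-1)_+\leq-\min\{a-1,\ \theta\sigma/15\}\leq-\theta\sigma^2/3 .
\end{equation}

{\it Step 3:} \ We prove that $\Ex W^2\leq C\theta^2\sigma^6$. For
$-1\leq\alpha\leq1/\sqrt2$, let
\[
F(\alpha)=\Ex\big(a\alpha+\sqrt{1-\alpha^2}\,b\zeta-1\big)_+ .
\]
Since $a\alpha<4/5$, the integrand vanishes unless $b\zeta>1/5$. If $d=2$, then
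$b\leq\sqrt2\sigma<1/5$ and $W=0$. So let $d\geq3$. The sixth moment bound gives
\[
\beta:=\Pb(b\zeta>1/5)\leq C\sigma^6 .
\]
Put $\mu=\Ex[(a+b\zeta)\,1_{\{b\zeta>1/5\}}]$. By the Cauchy--Schwarz
inequality, $\mu\leq2\sqrt\beta$. We have $0\leq F(0)\leq\mu$, and
$|F(\alpha)-F(0)|\leq|\alpha|\mu$ because $1-\sqrt{1-\alpha^2}\leq|\alpha|$.
Using \eqref{eq:q} and $\sum_i\alpha_i^2=N/d$,
\[
|\Ex W|\leq F(0)\sum_{i\geq2}q_i+\mu\sum_{i\geq2}|q_i||\alpha_i|
\leq3\mu\theta\leq C\theta\sigma^3 .
\]
As a function of $\bm\omega$, the variable $W$ is Lipschitz. By
\eqref{eq:frame}, its squared gradient is almost everywhere at most
$b^2(N/d)\sum_{i\geq2}q_i^21_{\{z_i>1\}}$. The Poincar\'e inequality on the unit
sphere of $\Rbb^{d-1}$, which has constant $1/(d-2)$, yields
\[
{\rm Var}(W)\leq\frac{b^2N\theta^2\beta}{d(d-2)}\leq4\sigma^2\theta^2\beta .
\]
The two estimates prove the claim.

{\it Step 4:} \ By Step 3 and Markov's inequality,
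$\Pb(|W|\geq\theta\sigma^2/3)\leq C\sigma^2$. This is at most $1/32$ if
$\sigma_0$ is a small enough absolute constant. Together with \eqref{eq:near},
it shows that the sum in \eqref{eq:sign} is negative with probability at least
$3/32-1/32=1/16$.
\hfill$\blacksquare$

\end{document}
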